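# A Short Convergence Proof for Truncated Kernel Stochastic Gradient Descent with General Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Bai, Christmann and Shi on truncated kernel stochastic gradient descent. The theorem bounds the excess risk by $n^{-2r/(2r+1)}$, up to logarithmic factors, when the minimizer has regularity $r>0$. Our proof bounds the distance to the minimizer by the excess risk itself. The usual one-step inequality then telescopes, and one summation yields both the rate for suffix averages and the rate in the reproducing kernel Hilbert space. The last iterate is handled by choosing one extremal index. We recover the theorem with the same algorithm, step sizes and logarithmic factors, and under no additional assumption. We also obtain a smaller constant for strong convergence and a last-iterate bound for $r<1/2$.

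## 1 Introduction

Observations indexed by directions arise throughout the earth and space sciences, and they often arrive as a stream. Let $(X_1,Y_1),(X_2,Y_2),\dots$ be drawn from a distribution $\rho$ on $\Omega\times\mathcal Y$. Let $F:\Omega\to\mathbb S^{d-1}$, $d\ge2$, be a measurable map, which is the identity for spherical data. Write $Z=F(X)$ and $Z_i=F(X_i)$. For a measurable loss $\ell\ge0$, the task is to find a function on the sphere with small population risk

$$\mathcal E(f)=\mathbb E\,\ell(f(Z),Y).$$

Truncated kernel stochastic gradient descent (T-kernel SGD) takes one gradient step per sample, inside a space of spherical polynomials whose degree grows slowly with time. Bai, Christmann and Shi [1, Theorem 1] proved that, for a wide class of losses, its excess risk is of order $n^{-2r/(2r+1)}$ up to logarithms, however large the regularity $r$ of the minimizer $f^*$ may be. The purpose of this paper is to simplify the proof of that theorem.

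### 1.1 Related Works and Discussion

For the least-squares loss, SGD on growing spaces was analyzed by Zhang and Simon [14] and, on spheres, by Bai and Shi [2]. Those analyses use the linearity of the gradient. For general losses, the only proof of the theorem that we know is the one in [1], which has four stages.

1. Convergence is first proved in the reproducing kernel Hilbert space (RKHS). This stage introduces the risk minimizer of each truncated space, compares it with the truncation of $f^*$, and solves a recursion with a moving target by estimating products of contraction factors.
2. The RKHS rate is inserted into a summation by parts to bound suffix averages.
3. The RKHS rate is used again in a recursion over suffixes to reach the last iterate.
4. The first two stages are redone in a different form for $r<1/2$.

These stages use eleven technical lemmas, besides preliminaries on Fréchet derivatives and projections.

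Our tools come from convex optimization. The one-step inequality for projected gradient methods is classical. Its truncated form, and the elementary estimates on the risk and the kernel coefficients in Section A.1, appear in some form in [1]; we prove all that we use. Dividing the one-step inequality by the step size and absorbing the resulting increments by curvature is the device of Hazan, Agarwal and Kale [6] for strongly convex losses. A related telescoping argument appears in [8].

For the last iterate, the idea of using an earlier iterate as the comparator is due to Zhang [13] and Shamir and Zhang [11]; see also [9]. Zamani and Glineur [12] and Liu and Zhou [10] use convex combinations of earlier iterates, and arguments that start from a best iterate occur in [3, 7]. We start from the best iterate after adding a harmonic penalty, which removes the need for a recursion. We have not seen this choice elsewhere, although the resulting inequality is of the same type as in [11]. The recent bounds without a logarithm in [3, 4] concern constant steps in a fixed dimension and do not cover the present setting.

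### 1.2 Proof Overview and Main Contributions

Let $e_i$ be the expected excess risk before step $i$, let $\gamma_i$ be the step size, and suppose that $r\ge1/2$. With $D_i=\mathbb E\|\hat f_i-f^*\|_K^2$, the argument rests on two inequalities:

$$2\gamma_ie_i\le D_{i-1}-D_i+\mathcal O(\gamma_i^2),\qquad D_{i-1}\le i\gamma_i\big(e_i+\mathcal O(\gamma_i)\big).$$

The first comes from convexity. The second holds because the iterate has no components of high degree: the low-degree part of its error is controlled by the excess risk, and the high-degree part is just the tail of $f^*$. Together they telescope to

$$\frac{D_n}{\gamma_n}+\sum_{i=1}^n e_i=\mathcal O(n\gamma_n).$$

Strong convergence is therefore a by-product, and no longer has to be proved beforehand. For $r<1/2$, the first inequality alone bounds the sum, once $f^*$ is replaced by one fixed truncation. A single argument, which uses no bound on $D_i$, then gives the last iterate in both regimes. The proof needs no auxiliary minimizers, moving targets, product estimates or Fréchet derivatives.

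Section 2 describes the setting and the algorithm, and Section 3 states the results. The complete proofs are in the Appendix.

## 2 Preliminaries and Algorithm

This section recalls the losses, the kernel and the iteration studied in [1].

### 2.1 Loss Functions

**Assumption 1** (Local smoothness and strong convexity). There are $B,M,L,\mu>0$ such that, for every $v\in\mathcal Y$, the function $\ell(\cdot,v)$ is differentiable and $\mu$-strongly convex on $[-B,B]$, and its derivative there is $L$-Lipschitz and bounded by $M$ in absolute value.

This combines Assumptions 1–3 of [1]. For $u,u'\in[-B,B]$ it gives

$$\frac\mu2(u'-u)^2\le\ell(u',v)-\ell(u,v)-\partial_u\ell(u,v)(u'-u)\le\frac L2(u'-u)^2. \tag{2.1}$$

In particular, $\mu\le L$.

**Assumption 2** (Convexity). There is $M>0$ such that, for every $v\in\mathcal Y$, the function $\ell(\cdot,v)$ is convex and differentiable on $\mathbb R$, with $|\partial_u\ell|\le M$.

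This is Assumption 4 of [1] without its uniform continuity requirement.

### 2.2 Spherical Radial Basis Functions

Let $\omega$ be the surface measure on $\mathbb S^{d-1}$, with total mass $\Omega_{d-1}$, and let $\|f\|_\omega^2=\Omega_{d-1}^{-1}\int f^2\,d\omega$. We use the following standard facts [5, Chapter 1].

- The spaces $\mathcal H_k^d$ of spherical harmonics of degree $k\ge0$ form an orthogonal decomposition of $L^2(\omega)$.
- The sum $\Pi_k^d=\mathcal H_0^d\oplus\dots\oplus\mathcal H_k^d$ consists of the restrictions to the sphere of polynomials of degree at most $k$.
- An orthonormal basis $\{Y_{k,j}\}_j$ of $\mathcal H_k^d$ satisfies $\sum_jY_{k,j}(z)^2=\dim\mathcal H_k^d$ for all $z$.

Write $f^{(k)}$ for the component of $f$ in $\mathcal H_k^d$, and put $N_k=\dim\Pi_k^d$. Fix $s>1/2$ and coefficients $0<a_k\le1$ with

$$A_2N_k^{-2s}\le a_k\le A_1N_k^{-2s},\qquad 0<A_2\le1\le A_1. \tag{2.2}$$

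The kernel $K(z,z')=\sum_ka_k\sum_jY_{k,j}(z)Y_{k,j}(z')$ has constant diagonal

$$\kappa^2=\sum_ka_k\dim\mathcal H_k^d\le A_1\sum_{j\ge1}j^{-2s}<\infty.$$

Its RKHS $\mathcal H_K$ has norm $\|f\|_K^2=\sum_ka_k^{-1}\|f^{(k)}\|_\omega^2$, and $\|f\|_\infty\le\kappa\|f\|_K$.

### 2.3 Truncated Kernel Stochastic Gradient Descent

Given $\theta>0$, set $L_n=\min\{k:N_k\ge n^\theta\}$ and $\mathcal H_{L_n}=\Pi_{L_n}^d$. The truncation $T_nf=\sum_{k\le L_n}f^{(k)}$ is the orthogonal projection onto $\mathcal H_{L_n}$ in both norms. Let $K^T_{L_n}$ be the part of the series for $K$ with $k\le L_n$. Expanding in the basis shows that, for $h\in\mathcal H_K$,

$$\langle K^T_{L_n}(z,\cdot),h\rangle_K=(T_nh)(z),\qquad\|K^T_{L_n}(z,\cdot)\|_K\le\kappa. \tag{2.3}$$

T-kernel SGD starts at $\hat f_0=0$ and iterates

$$\hat f_n=P_{\mathcal C}\Big(\hat f_{n-1}-\gamma_n\,\partial_u\ell\big(\hat f_{n-1}(Z_n),Y_n\big)\,K^T_{L_n}(Z_n,\cdot)\Big), \tag{2.4}$$

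where $P_{\mathcal C}$ is the nearest-point projection in $\mathcal H_K$ onto a set $\mathcal C$. The *projected* version uses the ball $\mathcal C=\mathcal W=\{f:\|f\|_K\le Q\}$, where $0<\kappa Q<B$. The *unprojected* version uses $\mathcal C=\mathcal H_K$.

In either version $P_{\mathcal C}$ is nonexpansive and only rescales its argument. Hence $\hat f_n\in\mathcal C\cap\mathcal H_{L_n}$. Also, $T_n$ maps $\mathcal C$ into itself.

For $\alpha\in(0,1]$, the suffix average $\bar f_{\alpha n}$ is the mean of the last $\lceil\alpha n\rceil$ functions among $\hat f_0,\dots,\hat f_{n-1}$. This agrees with [1], where $\alpha n$ is treated as an integer.

## 3 Theoretical Results

Regularity is measured by the spaces

$$\mathcal W^r=\Big\{f\in L^2(\omega):\ \|f\|_{\mathcal W^r}^2=\sum_ka_k^{-2r}\|f^{(k)}\|_\omega^2<\infty\Big\},\qquad r>0.$$

They decrease as $r$ grows, and $\mathcal W^{1/2}=\mathcal H_K$. Let $\rho_F$ be the law of $Z$, and write $\|f\|_{\rho_F}^2=\mathbb E f(Z)^2$. The following conditions restate Assumptions 5–8 of [1]. As there, $\mathcal E(f^*)$ is understood to be finite, and one constant $L$ serves in both (2.1) and (3.2).

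**Assumption 3** (Sampling). The samples are i.i.d. with law $\rho$, and $\rho_F$ has a density satisfying $0<b_\rho\le d\rho_F/d\omega\le B_\rho<\infty$ almost everywhere. Consequently,

$$b_\rho\Omega_{d-1}\|f\|_\omega^2\le\|f\|_{\rho_F}^2\le B_\rho\Omega_{d-1}\|f\|_\omega^2. \tag{3.1}$$

**Assumption 4** (Regularity $r\ge1/2$). The function $f^*$ minimizes $\mathcal E$ over $\mathcal W$ and belongs to $\mathcal W^r$. Either $\|f^*\|_K<Q$, or every $f\in\mathcal W$ satisfies

$$\mathcal E(f)-\mathcal E(f^*)\le\frac L2\|f-f^*\|_{\rho_F}^2. \tag{3.2}$$

**Assumption 5** (Regularity $0<r<1/2$). The function $f^*$ minimizes $\mathcal E$ over $L^2(\rho_F)$ and belongs to $\mathcal W^r$. For some $L>0$, inequality (3.2) holds for every $f\in\mathcal W^r$.

Throughout, we take

$$t=\frac{2r}{2r+1},\qquad\theta=\frac1{2s(2r+1)},$$

so that $2s\theta=1-t$ and $2r(1-t)=t$. We abbreviate

$$G=M\kappa,\qquad R=\|f^*\|_{\mathcal W^r},\qquad A_0=A_2(2d)^{-2s},$$

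$$c_-=\frac\mu2\,b_\rho\Omega_{d-1},\qquad c_+=\frac L2\,B_\rho\Omega_{d-1},\qquad S=\frac{c_+A_1^{2r}R^2}{\gamma_1}.$$

The constant $c_-$ is used only under Assumption 1, and then $c_-\le c_+$.

### 3.1 Rates for Excess Risk

**Theorem 1.** *Let Assumption 3 hold, and let $\alpha\in(0,1]$.*

**(a)** *Let $r\ge1/2$, and suppose that Assumptions 1 and 4 hold. Run the projected algorithm with $\gamma_n=\gamma_0n^{-t}\log(n+1)$, where $\gamma_1=\gamma_0\log2$ satisfies*

$$c_-A_0\gamma_1\ge1. \tag{3.3}$$

*Then*

$$\mathbb E\big[\mathcal E(\hat f_n)-\mathcal E(f^*)\big]=\mathcal O\big(n^{-\frac{2r}{2r+1}}\log^2(n+1)\big),$$

$$\mathbb E\big[\mathcal E(\bar f_{\alpha n})-\mathcal E(f^*)\big]=\mathcal O\big(n^{-\frac{2r}{2r+1}}\log(n+1)\big).$$

**(b)** *Let $0<r<1/2$, and suppose that Assumptions 2 and 5 hold. Run the unprojected algorithm with $\gamma_n=\gamma_0n^{-t}$, where $\gamma_0>0$. Then*

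$$\mathbb E\big[\mathcal E(\hat f_n)-\mathcal E(f^*)\big]=\mathcal O\big(n^{-\frac{2r}{2r+1}}\log(n+1)\big),$$

$$\mathbb E\big[\mathcal E(\bar f_{\alpha n})-\mathcal E(f^*)\big]=\mathcal O\big(n^{-\frac{2r}{2r+1}}\big).$$

*More precisely, let $H_n=\sum_{j=1}^n1/j$, with $H_0=0$. In both cases, for every $n\ge1$,*

$$\mathbb E\big[\mathcal E(\bar f_{\alpha n})-\mathcal E(f^*)\big]\le\frac C\alpha\,\gamma_n, \tag{3.4}$$

$$\mathbb E\big[\mathcal E(\hat f_n)-\mathcal E(f^*)\big]\le\big(2C+9G^2H_{n+1}\big)\gamma_{n+1}, \tag{3.5}$$

*where*

$$C=(2r+1)(G^2+3S)\ \text{ in (a)},\qquad C=\frac{A_0^{2r-1}R^2}{2\gamma_0^2}+\frac{G^2+2S}{2(1-2t)}\ \text{ in (b)}.$$

This contains Theorem 1 of [1]. Indeed, part (a) of that theorem takes

$$\gamma_0=c\,\frac{4A_1(2d)^{2s}}{A_2^2\,b_\rho\,\mu\,\Omega_{d-1}},\qquad\frac1{\log2}\le c\le\frac2{\log3}.$$

For this choice, $c_-A_0\gamma_1=2c(\log2)A_1/A_2\ge2$, so (3.3) holds. Part (b) there is the statement for $\bar f_{\alpha n}$ with $\gamma_0\in(0,1)$.

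### 3.2 Rates for Strong Convergence

The summation that proves Theorem 1(a) also gives the second main result of [1].

**Theorem 2.** *Under the hypotheses of Theorem 1(a), for every $n\ge1$,*

$$\mathbb E\|\hat f_n-f^*\|_K^2\le Cn\gamma_n^2. \tag{3.6}$$

The right side is at most $2C\gamma_0^2\,(n+1)^{-\frac{2r-1}{2r+1}}\log^2(n+1)$, and

$$2C\gamma_0^2=(4r+2)\gamma_0^2\left[\frac{3L}2\cdot\frac{B_\rho\Omega_{d-1}A_1^{2r}R^2}{\gamma_0\log2}+M^2\kappa^2\right].$$

The bound in [1, Theorem 2] has $3L/2+8L^3/\mu^2$ in place of $3L/2$, and contains a further positive term. Thus (3.6) implies that bound, including its explicit constants.

### 3.3 Robustness to the Step Size and the Loss

Two hypotheses of case (a) can be relaxed without changing the proof.

**Remark 1.** The step sizes enter only through (3.3) and the monotonicity properties (A.1) below. Hence (3.4)–(3.6) also hold for $\gamma_n=\gamma_1n^{-t}$ under (3.3). With this schedule, the rates for suffix averaging and strong convergence have no logarithmic factor.

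**Remark 2.** Smoothness and strong convexity of the loss serve only to prove Lemma A.2. Suppose instead that $\ell(\cdot,v)$ is convex on $[-B,B]$, and that (2.4) uses a measurable subgradient bounded by $M$. Then (3.4)–(3.6) remain valid if $f^*\in\mathcal W\cap\mathcal W^r$ satisfies both inequalities of that lemma with some constants $0<c_-\le c_+$.

## 4 Conclusion

The convergence rates of T-kernel SGD follow from one inequality for a gradient step, used with two kinds of comparator. A fixed comparator bounds the cumulative excess risk, because truncation lets the excess risk control the RKHS distance. One earlier iterate, selected with a harmonic penalty, transfers this bound to the last iterate. We do not know whether the factor $H_{n+1}$ in (3.5) is necessary under the hypotheses of Theorem 1(a).

## A Appendix

Cases (a) and (b) refer to the hypotheses of Theorem 1. Put

$$\Delta(f)=\mathcal E(f)-\mathcal E(f^*),\qquad e_i=\mathbb E\,\Delta(\hat f_{i-1}),\qquad\varepsilon_i=A_1^{2r}R^2\,i^{-t}.$$

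In both cases the loss is convex and $M$-Lipschitz on an interval containing the values of $f^*$ and of every $f\in\mathcal C$. So $\Delta$ is finite and convex on $\mathcal C$, and it is nonnegative there by minimality of $f^*$. Since $\|\hat f_n\|_K\le G\sum_{i\le n}\gamma_i$, all expectations below are finite.

For both step-size rules,

$$i^t\gamma_i\ \text{ is nondecreasing},\qquad\gamma_i/i\ \text{ is nonincreasing}. \tag{A.1}$$

In particular, $i\gamma_i$ is increasing, $\gamma_i\ge\gamma_1i^{-t}$, and $c_+\varepsilon_i\le S\gamma_i$.

### A.1 Preliminaries

**Lemma A.1.** *Let $g$ be a bounded random element of $\mathcal C$ determined by the first $i-1$ samples. Then*

$$2\gamma_i\big(e_i-\mathbb E\,\Delta(T_ig)\big)\le\mathbb E\|\hat f_{i-1}-g\|_K^2-\mathbb E\|\hat f_i-g\|_K^2+G^2\gamma_i^2.$$

*Proof.* Let $\xi=\partial_u\ell(\hat f_{i-1}(Z_i),Y_i)$. Nonexpansiveness of $P_{\mathcal C}$, (2.3), and $T_i\hat f_{i-1}=\hat f_{i-1}$ give

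$$\|\hat f_i-g\|_K^2\le\|\hat f_{i-1}-g\|_K^2-2\gamma_i\,\xi\cdot(\hat f_{i-1}-T_ig)(Z_i)+G^2\gamma_i^2.$$

Since $T_ig\in\mathcal C$, convexity gives

$$\xi\cdot(\hat f_{i-1}-T_ig)(Z_i)\ge\ell\big(\hat f_{i-1}(Z_i),Y_i\big)-\ell\big((T_ig)(Z_i),Y_i\big).$$

Take expectations, using the independence of $(Z_i,Y_i)$ from $(\hat f_{i-1},g)$. ∎

**Lemma A.2.** *Every $f\in\mathcal C$ satisfies $\Delta(f)\le c_+\|f-f^*\|_\omega^2$. In case (a), also $\Delta(f)\ge c_-\|f-f^*\|_\omega^2$.*

*Proof.* When (3.2) is assumed, the upper bound follows from (3.1). This covers case (b), since there $\mathcal C\subset\mathcal W^r$.

In case (a), put $h=f-f^*$ and $\lambda=\mathbb E[\partial_u\ell(f^*(Z),Y)h(Z)]$. Whenever $f^*+\delta h\in\mathcal W$, (2.1) gives

$$\delta\lambda+\frac\mu2\delta^2\|h\|_{\rho_F}^2\le\Delta(f^*+\delta h)\le\delta\lambda+\frac L2\delta^2\|h\|_{\rho_F}^2.$$

The middle term is nonnegative, so letting $\delta\downarrow0$ shows that $\lambda\ge0$. If $\|f^*\|_K<Q$, small negative $\delta$ are allowed as well, so $\lambda=0$. Now take $\delta=1$ and apply (3.1). ∎

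**Lemma A.3.** *For every $i\ge1$:*

1. $\|f^*-T_if^*\|_\omega^2\le\varepsilon_i$.
2. *If $r\ge1/2$ and $f\in\mathcal H_{L_i}$, then* $\|f-f^*\|_K^2\le A_0^{-1}i^{1-t}\big(\|f-f^*\|_\omega^2+\varepsilon_i\big)$.
3. *If $r<1/2$, then* $\|T_if^*\|_K^2\le A_0^{2r-1}R^2\,i^{1-2t}$.

*Proof.* The space $\Pi_{k+1}^d$ is spanned by $\Pi_k^d$ and its products with the $d$ coordinate functions. Hence $N_{k+1}\le(d+1)N_k\le2dN_k$. As $N_0=1$, the definition of $L_i$ gives $i^\theta\le N_{L_i}\le2d\,i^\theta$. By (2.2),

$$a_k\ge A_0\,i^{t-1}\quad(k\le L_i),\qquad a_k\le A_1\,i^{t-1}\quad(k>L_i).$$

Let $w_k=a_k^{-2r}\|(f^*)^{(k)}\|_\omega^2$, so that $\sum_kw_k=R^2$. The left sides of parts 1 and 3 are, respectively,

$$\sum_{k>L_i}a_k^{2r}w_k\le(A_1i^{t-1})^{2r}R^2,\qquad\sum_{k\le L_i}a_k^{2r-1}w_k\le(A_0i^{t-1})^{2r-1}R^2.$$

These are the stated bounds, because $2r(1-t)=t$.

In part 2, the degrees $k\le L_i$ contribute at most $A_0^{-1}i^{1-t}\|f-f^*\|_\omega^2$. The remaining degrees contribute $\sum_{k>L_i}a_k^{2r-1}w_k\le A_1^{-1}i^{1-t}\varepsilon_i$, and $A_1\ge A_0$. ∎

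### A.2 Cumulative Excess Risk and Proof of Theorem 2

We show that, in both cases,

$$\sum_{i=1}^ne_i\le Cn\gamma_n. \tag{A.2}$$

Fix $n$. Take $g=f^*$ in case (a) and $g=T_nf^*$ in case (b), and set $D_i=\mathbb E\|\hat f_i-g\|_K^2$. For $1\le i\le n$ we have $T_ig=T_if^*$. Lemmas A.2 and A.3(1) give $\Delta(T_if^*)\le c_+\varepsilon_i\le S\gamma_i$. Thus Lemma A.1 yields

$$2\gamma_ie_i\le D_{i-1}-D_i+(G^2+2S)\gamma_i^2. \tag{A.3}$$

**Case (a).** By (3.3) and (A.1), $A_0^{-1}i^{1-t}\le c_-\gamma_1i^{1-t}\le c_-\,i\gamma_i$. Lemmas A.3(2) and A.2, with $c_-\le c_+$, therefore give

$$D_{i-1}\le i\gamma_i\Big(c_-\,\mathbb E\|\hat f_{i-1}-f^*\|_\omega^2+c_-\varepsilon_i\Big)\le i\gamma_i\,(e_i+S\gamma_i).$$

Put $U_0=0$ and $U_i=D_i/\gamma_i$ for $i\ge1$. Since $i\gamma_i$ is increasing,

$$\frac{D_{i-1}}{\gamma_i}=\frac{(i-1)D_{i-1}}{i\gamma_i}+\frac{D_{i-1}}{i\gamma_i}\le U_{i-1}+e_i+S\gamma_i.$$

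Divide (A.3) by $\gamma_i$ and insert this bound to obtain

$$e_i\le U_{i-1}-U_i+(G^2+3S)\gamma_i.$$

By (A.1), $\sum_{i\le n}\gamma_i\le n^t\gamma_n\sum_{i\le n}i^{-t}\le(2r+1)n\gamma_n$. Summing over $i\le n$ therefore gives

$$\frac{D_n}{\gamma_n}+\sum_{i=1}^ne_i\le Cn\gamma_n.$$

Both terms on the left are nonnegative, so this proves (A.2) and Theorem 2.

**Case (b).** Here $\gamma_i$ decreases, $2t<1$, and $D_0=\|T_nf^*\|_K^2$. Summing (A.3) and using Lemma A.3(3), we get

$$2\gamma_n\sum_{i=1}^ne_i\le A_0^{2r-1}R^2n^{1-2t}+(G^2+2S)\frac{\gamma_0^2\,n^{1-2t}}{1-2t}=2Cn\gamma_n^2,$$

which is (A.2). ∎

### A.3 Proof of Theorem 1

The rest of the argument is the same in both cases.

#### A.3.1 Suffix Averaging

Convexity and nonnegativity of $\Delta$, together with (A.2), give

$$\mathbb E\,\Delta(\bar f_{\alpha n})\le\frac1{\alpha n}\sum_{i=1}^ne_i\le\frac C\alpha\,\gamma_n.$$

This is (3.4).

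#### A.3.2 The Last Iterate

Let $J=\{i\in\mathbb N:n/2<i\le n\}$. By (A.1), $\gamma_n/2\le\gamma_i\le2\gamma_n$ for $i\in J$. Put $\eta=9G^2\gamma_n$, and choose a deterministic index

$$m\in\operatorname*{arg\,min}_{i\in J}\ \big(e_i+\eta H_{n-i}\big).$$

We claim that $m=n$. Write $j=n-m$. For $m\le i\le n$, the choice of $m$ gives

$$e_i-e_m\ge\eta\,(H_j-H_{n-i})\ge0.$$

Moreover, $\sum_{i=m}^n(H_j-H_{n-i})=j$, because each fraction $1/p$ with $1\le p\le j$ occurs exactly $p$ times in this sum.

Apply Lemma A.1 for $i=m,\dots,n$ with $g=\hat f_{m-1}$, which satisfies $T_ig=g$. The squared distances telescope, and the first of them is zero. Hence

$$9G^2\gamma_n^2\,j\ \le\ \sum_{i=m}^n2\gamma_i(e_i-e_m)\ \le\ G^2\sum_{i=m}^n\gamma_i^2\ \le\ 4G^2\gamma_n^2\,(j+1).$$

Thus $5j\le4$, so $j=0$, as claimed.

It follows that $e_n\le e_i+\eta H_n$ for every $i\in J$. Since $|J|\ge n/2$, (A.2) shows that $e_i\le2C\gamma_n$ for some $i\in J$. Therefore

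$$e_n\le\big(2C+9G^2H_n\big)\gamma_n.$$

Replacing $n$ by $n+1$ gives (3.5). The rates in Theorem 1 follow from (3.4), (3.5) and $H_{n+1}\le1+\log(n+1)$. ∎
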